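\documentclass[12pt, reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eqd}{\overset{d}{=}}
\def\P{{\mathbb P}}

\begin{document}

\title[Symmetrization resistance for monotone log-concave laws]{Symmetrization resistance for monotone log-concave distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A distribution resists symmetrization if it cannot be made symmetric by adding independent noise less random than itself. On the real line, resistance with respect to entropy has been proved for the asymmetric Bernoulli, exponential and geometric distributions.

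We prove it for every monotone log-concave distribution on $\R$ or $\Z$ that is not uniform. If $X$ has such a distribution, $Y$ is independent of $X$, and $X+Y$ is symmetric about the origin, then the variance and the R\'enyi and Tsallis entropies of $Y$, of all finite positive orders, are at least those of $X$. Equality occurs only when $Y$ is distributed as $-X$. For $X$ on $\Z$, the entropy bounds concern discrete $Y$, which need not be integer-valued. For $X$ with a density we show more: $X$ is distributed as a non-decreasing $1$-Lipschitz function of $-Y$. Among densities that are positive and continuously differentiable on a closed interval and vanish elsewhere, this contraction property characterizes the non-uniform monotone log-concave ones. The main tool is an inversion formula built from a renewal measure.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a real random variable. An \textit{independent symmetrizer} of $X$ is a random variable $Y$, independent of $X$, such that $X+Y$ and $-(X+Y)$ have the same distribution. An independent copy of $-X$ always qualifies. One says that $X$ is \textit{symmetrization resistant}, for a given measure of randomness, if no symmetrizer does better than this obvious one.

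The notion is due to Kagan, Mallows, Shepp, Vanderbei and Vardi \cite{KMSVV99}, who measured randomness by variance and settled the case of asymmetric Bernoulli distributions. Pal \cite{Pal08} found a second proof by Skorokhod embedding. Madiman and Pollard \cite{MP26} posed the problem for entropy and solved it for the same distributions. They also obtained bounds of the form $\Var(Y)\ge c\,\Var(X)$ with $c<1$ for non-negative $X$; for the Poisson distribution of mean one, their constant is $1-2/e$.

The closest earlier work is that of Li \cite{Li26}. He proved that exponential distributions are resistant for variance and for all R\'enyi and Tsallis entropies, and that geometric distributions are resistant against integer-valued symmetrizers. His proofs use the fact that convolution with these distributions is inverted by a first-order differential or difference operator.

We show that resistance follows from the shape of the distribution alone. A density on $\R$, or a probability mass function on $\Z$, is called \textit{monotone log-concave} if the set where it is positive is an interval (of $\R$ or $\Z$) on which its logarithm is monotone and concave. Uniform distributions have constant symmetrizers and must be excluded. They turn out to be the only exception.

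\begin{thm}[Variance/Entropic symmetrization resistance]\label{thm:main}
Let $X$ have a non-uniform monotone log-concave distribution, let $Y$ be a real-valued independent symmetrizer of $X$, and let $0<\alpha<\infty$.
\begin{enumerate}
\item If $X$ has a density, then so does $Y$, and
$$
h_\alpha(Y)\ge h_\alpha(X),\quad T_\alpha(Y)\ge T_\alpha(X),\quad \Var(Y)\ge\Var(X).
$$
\item If $X$ is integer-valued, then $\Var(Y)\ge\Var(X)$. If moreover $Y$ takes countably many values, not necessarily integers, then
$$
H_\alpha(Y)\ge H_\alpha(X),\quad T_\alpha(Y)\ge T_\alpha(X).
$$
\end{enumerate}
Here $h_\alpha$ and $H_\alpha$ are the R\'enyi entropies and $T_\alpha$ is the Tsallis entropy. Any one of these inequalities is an equality if and only if $Y\eqd -X$.
\end{thm}

Theorem \ref{thm:main} contains the main theorem of \cite{Li26}, without its restriction to integer-valued symmetrizers, and the one-dimensional Bernoulli theorems of \cite{KMSVV99,MP26}. It also applies to the half-normal, truncated exponential and $\mathrm{Beta}(1,b)$ distributions ($b>1$), to $\mathrm{Poisson}(\lambda)$ for $0<\lambda\le1$, and to $\mathrm{Binomial}(n,p)$ for $n\ge2$ and $0<\min(p,1-p)\le 1/(n+1)$. In particular, the Poisson constant $1-2/e$ above improves to the optimal value $1$.

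As in \cite{Li26}, we invert a convolution and then use positivity. In general there is no differential operator to do this, and we use a renewal measure in its place. Suppose that the density $f$ of $X$ is non-increasing on $[0,\infty)$. Then $f/f(0)$ is the tail of a probability measure, whose renewal measure $R$ satisfies $f*R=f(0)\one_{[0,\infty)}$. This allows us to write
\begin{equation}\label{eq:intro}
\P(-Y\le x)=\E\, S(x-X),\qquad S\ge0.
\end{equation}
The symmetry of $X+Y$ becomes the identity $S(x)+S(-x)=1$, so $S$ takes values in $[0,1]$. Log-concavity then enters through an argument of Neyman--Pearson type. The same kind of argument is used in randomized smoothing to show that a quantile transform of a smoothed $[0,1]$-valued function is Lipschitz \cite{CRK19,Sal19,Yan20}.

This method gives a comparison stronger than the inequalities of Theorem \ref{thm:main}.

\begin{thm}[Contraction and concentration bounds]\label{thm:contraction}
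Let $X$ have a non-uniform monotone log-concave distribution, and let $Y$ be a real-valued independent symmetrizer of $X$.
\begin{enumerate}
\item If $X$ has a density, then
\begin{equation}\label{eq:contraction}
X\eqd\psi(-Y)\quad\text{for some non-decreasing $1$-Lipschitz map }\psi:\R\to\R.
\end{equation}
Consequently, $\P(Y\in A)\le\sup_{|B|=|A|}\P(X\in B)$ for every Borel set $A$ of finite Lebesgue measure $|A|$.
\item If $X$ is integer-valued, then the same concentration bound holds for every finite set $A\subset\R$, with $|\cdot|$ denoting cardinality.
\end{enumerate}
\end{thm}

The concentration bounds extend \cite[Theorem 1.2]{Li26} and are attained, for suitable sets $A$, when $Y\eqd-X$. Property \eqref{eq:contraction} says that $X$ precedes $-Y$ in the \textit{dispersive order}. It is classical that a log-concave $X$ precedes $X+W$ in this order for every independent $W$, and that this characterizes log-concavity \cite{LT81,DW85,Kla85}. That result covers the symmetrizers for which $S$ in \eqref{eq:intro} is a distribution function, but in general $S$ is not monotone (Remark \ref{rmk:exp}).

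Finally, within a class of regular densities, our hypotheses are exactly what the contraction property requires.

\begin{thm}[Characterization]\label{thm:converse}
Suppose that the density $f$ of $X$ is positive and continuously differentiable on a closed interval $J$, bounded or not, and vanishes outside $J$. Then \eqref{eq:contraction} holds for every independent symmetrizer $Y$ if and only if $f$ is monotone log-concave and non-uniform.
\end{thm}

Theorem \ref{thm:converse} concerns the contraction property. We do not characterize entropic resistance itself, although Remark \ref{rmk:sharp} shows that neither monotonicity nor log-concavity can be dropped from Theorem \ref{thm:main}(1).

Throughout, we write $U=-Y$ and $Z=X+Y$. The distribution functions of $X$ and $U$ are $F$ and $F_U$, and $\check g$ is the reflection of a function or measure $g$ in the origin. All three theorems are invariant under $(X,Y)\mapsto(\pm X+c,\pm Y-c)$. Hence a monotone distribution may be taken to be non-increasing, with support starting at $0$.

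\section{Continuous symmetrization}

\begin{defn}[Continuous R\'enyi and Tsallis entropies]
For a random variable or vector $V$ with density $g$, and for positive $\alpha\ne1$, put
$$
h_\alpha(V)=\frac{\log\int g^\alpha}{1-\alpha},\qquad T_\alpha(V)=\frac{\int g^\alpha-1}{1-\alpha}.
$$
For $\alpha=1$, put $h_1(V)=T_1(V)=-\int g\log g$.
\end{defn}

Up to the proof of Theorem \ref{thm:converse}, $X$ has a non-uniform density $f$ that is positive, non-increasing and log-concave on $[0,L)$, where $0<L\le\infty$, and zero elsewhere. We take $f(0)=f(0+)$. Log-concave densities are bounded and decay at least exponentially, so the variance and all entropies of $X$ are finite.

Let $\theta$ be the right derivative of $-\log f$ on $(0,L)$, and let
$$
\ell=\sup\{t\ge0: f(t)=f(0)\}.
$$
Non-uniformity means that $\ell<L$. The function $\theta$ is non-decreasing, zero on $(0,\ell)$, and positive on $(\ell,L)$. Define a probability measure $\nu$ on $(0,\infty)$ by $\nu((t,\infty))=f(t)/f(0)$ for $t\ge0$. Explicitly,
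\begin{equation}\label{eq:nu}
f(0)\,\nu(da)=\theta(a)f(a)\one_{(0,L)}(a)\,da+f(L-)\,\delta_L(da).
\end{equation}
Terms containing $f(L-)$ are omitted when $L=\infty$. The absolutely continuous part $\nu_0$ of $\nu$ is concentrated on $(\ell,L)$ and has a positive density there.

We use Wiener's Tauberian theorem in the following form \cite[Chapter 9]{Rud91}: if the Fourier transform of $K\in L^1(\R)$ has no real zero, and $g\in L^\infty(\R)$ satisfies $K*g=0$, then $g=0$ almost everywhere.

\begin{prop}[Inversion formula]\label{prop:inv}
Let $Y$ be an independent symmetrizer of $X$. There is a Borel function $S:\R\to[0,1]$ such that
\begin{equation}\label{eq:S}
F_U=f*S,\qquad S(x)+S(-x)=1\quad\text{for almost all }x.
\end{equation}
Moreover, $U$ has a density, given almost everywhere by
\begin{equation}\label{eq:inv}
f_U=f(0)\,(S-\nu*S).
\end{equation}
If $U\ge0$ almost surely, then $U\eqd X$.
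\end{prop}

\begin{proof}
Let $R=\sum_{n\ge0}\nu^{*n}$ be the renewal measure of $\nu$. We have
\begin{equation}\label{eq:f-nu}
f=f(0)\,\one_{[0,\infty)}*(\delta_0-\nu).
\end{equation}
Since $\nu^{*n}((-\infty,x])\to0$ for each $x$, a telescoping sum gives $f*R=f(0)\one_{[0,\infty)}$. In particular, $f(t)R([x-t,x])\le f(0)$ for $0<t<L$, so $R$ has uniformly bounded mass on unit intervals. Let $\mu_U$ be the law of $U$. The positive measure
$$
\sigma=f(0)^{-1}R*\mu_U
$$
also has uniformly bounded mass on unit intervals, and $f*\sigma=F_U$.

Put $K=\check f*f$, an even probability density. Since $U-X=-Z$, and $Z$ is symmetric and has no atoms,
$$
K*\sigma(x)=\P(Z\le x),\qquad K*\check\sigma(x)=\P(Z\le-x)=1-\P(Z\le x).
$$
Thus $K*\rho=0$, where $\rho=\sigma+\check\sigma-dx$. By \eqref{eq:f-nu}, the characteristic function of $X$ at $\xi\ne0$ is $f(0)(\widehat\nu(\xi)-1)/(i\xi)$. It is non-zero, because $\nu_0\ne0$ gives $|\widehat\nu(\xi)|<1$. Hence the Fourier transform of $K$ has no real zero. For each continuous compactly supported $\chi$, Wiener's theorem applies to the bounded continuous function $\chi*\rho$ and shows that it vanishes. Therefore $\rho=0$.

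Since $\sigma$ and $\check\sigma$ are positive and add up to Lebesgue measure, $\sigma$ has a density $S$ with values in $[0,1]$, and \eqref{eq:S} holds. By \eqref{eq:f-nu}, the distributional derivative of $F_U=f*S$ is the bounded function $f(0)(S-\nu*S)$. This proves \eqref{eq:inv}.

If $U\ge0$, then $f*S$ vanishes on $(-\infty,0)$, and so does $S$ almost everywhere. By \eqref{eq:S}, we get $S=\one_{[0,\infty)}$ almost everywhere and $F_U=F$.
\end{proof}

On the open interval $I=\{x:0<F_U(x)<1\}$, define $\psi=F^{-1}\circ F_U$. This map takes values in $(0,L)$. Since $F_U$ is continuous, $U\in I$ almost surely and $\psi(U)\eqd X$.

\begin{coro}\label{cor:density}
For almost all $x\in I$, we have $f_U(x)\le f(\psi(x))$.
\end{coro}

\begin{proof}
Let $x\in I$ be a point where \eqref{eq:inv} holds, and put $b=\psi(x)$. By \eqref{eq:nu}, \eqref{eq:S} and \eqref{eq:inv},
$$
f_U(x)+\theta(b)F_U(x)=f(0)S(x)+\int_0^L(\theta(b)-\theta(a))f(a)S(x-a)\,da-f(L-)S(x-L).
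$$
On the other hand,
$$
f(b)+\theta(b)F(b)=f(0)+\int_0^b(\theta(b)-\theta(a))f(a)\,da.
$$
Subtracting and using $F(b)=F_U(x)$, we obtain
\begin{align}\label{eq:deficit}
f(b)-f_U(x)&=f(0)(1-S(x))+\int_0^b(\theta(b)-\theta(a))f(a)(1-S(x-a))\,da\notag\\
&\quad+\int_b^L(\theta(a)-\theta(b))f(a)S(x-a)\,da+f(L-)S(x-L).
\end{align}
All four terms are non-negative, because $\theta$ is non-decreasing and $0\le S\le1$.
\end{proof}

The next two theorems, together with Proposition \ref{prop:inv}, give Theorem \ref{thm:main}(1).

\begin{thm}\label{thm:ent}
For every independent symmetrizer $Y$ of $X$ and every $0<\alpha<\infty$,
$$
h_\alpha(Y)\ge h_\alpha(X),\qquad T_\alpha(Y)\ge T_\alpha(X).
$$
In either inequality, equality holds if and only if $Y\eqd-X$.
\end{thm}

\begin{proof}
The entropies of $Y$ and $U$ agree. Since $\psi(U)\eqd X$, we have
\begin{align*}
\int f_U^\alpha&=\E\,f_U(U)^{\alpha-1}, & \int f^\alpha&=\E\,f(\psi(U))^{\alpha-1},\\
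h_1(U)&=-\E\log f_U(U), & h_1(X)&=-\E\log f(\psi(U)).
\end{align*}
Both inequalities now follow from Corollary \ref{cor:density}.

\textbf{Equality case.} Suppose that equality holds, and let $E=\{x\in I:f_U(x)>0\}$. The entropies of $X$ are finite, so $f_U=f\circ\psi$ almost everywhere on $E$. Hence every term on the right of \eqref{eq:deficit} vanishes for almost all $x\in E$. By Proposition \ref{prop:inv}, it suffices to show that $U\ge0$.

By \eqref{eq:inv}, we have $S\ge\nu*S\ge\nu_0*S$ almost everywhere. Together with \eqref{eq:S}, this shows that, for almost all $x$,
\begin{equation}\label{eq:reflect}
S(x)=1\ \Longrightarrow\ S(-x)=0\ \Longrightarrow\ S=0\text{ a.e. on }(-x-L,-x-\ell).
\end{equation}

\textbf{Case 1: $\ell=0$.} For almost all $x\in E$, the first term of \eqref{eq:deficit} gives $S(x)=1$. Then \eqref{eq:reflect} gives $F_U(-x)=f*S(-x)=0$. Since $F_U(x)>0$, we must have $x>0$. Thus $U\ge0$.

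\textbf{Case 2: $\ell>0$.} Here $0<F(\ell)<1$. Let $x_0$ be the largest point with $F_U(x_0)=F(\ell)$, and put $c=x_0-\ell$. Every interval $(x_0,x_0+\varepsilon)$ meets $E$ in a set of positive measure. At a point $x$ of this set we have $b=\psi(x)>\ell$, so $\theta(b)>0=\theta(a)$ for $a<\ell$. For almost all such $x$, the second term of \eqref{eq:deficit} therefore forces $S=1$ almost everywhere on $(x-\ell,x)$. Letting $x\downarrow x_0$, we get
\begin{equation}\label{eq:window}
S=1\quad\text{a.e. on }(c,x_0).
\end{equation}
It follows that
$$
F(\ell)=f*S(x_0)=F(\ell)+\int_\ell^Lf(a)S(x_0-a)\,da,
$$
and so $\nu_0*S(x_0)=0$.

On $E\cap(c,x_0)$ we have $\psi\le\ell$. Hence $f_U\in\{0,f(0)\}$ almost everywhere on $(c,x_0)$. By \eqref{eq:inv} and \eqref{eq:window}, almost everywhere on this interval we have $\nu*S\in\{0,1\}$, and therefore $\nu_0*S\in\{0,\nu_0(\R)\}$. The function $\nu_0*S$ is continuous, being the convolution of an integrable and a bounded function. It vanishes at $x_0$, so it vanishes on all of $(c,x_0)$. This rules out the value $\nu*S=1$. Thus $f_U=f(0)$ almost everywhere on $(c,x_0)$, and
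$$
F_U(c)=F(\ell)-\ell f(0)=0.
$$

By \eqref{eq:S} and \eqref{eq:window}, $S$ vanishes almost everywhere on $(-c-\ell,-c)$. Letting $x\downarrow c$ in \eqref{eq:reflect} shows that it also vanishes almost everywhere on $(-c-L,-c-\ell)$. Hence $F_U(-c)=0$ as well, and $U\ge|c|\ge0$.
\end{proof}

\begin{rmk}\label{rmk:exp}
For $X\sim\mathrm{Exp}(1)$, we have $R=\delta_0+\one_{(0,\infty)}\,dx$ and $S=f_U+F_U$. The bound $S\le1$ then says that the hazard rate of $-Y$ is at most $1$. In \cite{Li26}, such a bound is obtained for $|Z|$.

Even in this case $S$ need not be monotone. Let $f_Z(z)$ be proportional to $e^{-||z|-1|}$. Then $f_Y=f_Z+f_Z'$ is the density of a symmetrizer, and $f_U=2f_Z\one_{(-1,0)\cup(1,\infty)}$. So $S$ jumps downward at the origin.
\end{rmk}

\begin{thm}\label{thm:var}
If an independent symmetrizer $Y$ of $X$ has finite variance, then
\begin{equation}\label{eq:var}
\Var(Y)=\Var(X)+4\int_0^\infty t\,S(-t)\,dt.
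\end{equation}
Hence every independent symmetrizer satisfies $\Var(Y)\ge\Var(X)$, with equality if and only if $Y\eqd-X$.
\end{thm}

\begin{proof}
Assume $\Var(Y)<\infty$. Since $F_U(x)=\E\,S(x-X)$, Tonelli's theorem gives
$$
\int_0^\infty S(-t)\,\E(t-X)_+\,dt=\int_0^\infty xF_U(-x)\,dx\le\tfrac12\E U^2<\infty.
$$
As $\E(t-X)_+\ge t-\E X$ and $S\le1$, the integral in \eqref{eq:var} is finite. The function $D=S-\one_{[0,\infty)}$ is odd almost everywhere, so $\int(1+|t|)|D(t)|\,dt<\infty$. Also $F_U(x)-F(x)=\E\,D(x-X)$. Therefore
\begin{align*}
\E U^2-\E X^2&=-2\int_\R x\,(F_U(x)-F(x))\,dx\\
&=-2\int_\R(t+\E X)D(t)\,dt=4\int_0^\infty t\,S(-t)\,dt.
\end{align*}
The symmetry of $Z$ gives $\E U=\E X$, and \eqref{eq:var} follows.

\textbf{Equality case.} If the integral vanishes, then $D=0$ almost everywhere, so $F_U=F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:contraction}(1)]
The map $\psi=F^{-1}\circ F_U$ is locally Lipschitz on $I$. By Corollary \ref{cor:density}, its derivative $f_U/(f\circ\psi)$ lies in $[0,1]$ almost everywhere. Thus $\psi$ is non-decreasing and $1$-Lipschitz. Extending it by constants beyond any finite endpoint of $I$ gives \eqref{eq:contraction}.

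For a Borel set $A$ of finite measure, the set $\psi(-A)$ is Lebesgue measurable and has measure at most $|A|$. Since $f$ is non-increasing on $[0,\infty)$,
\[
\P(Y\in A)\le\P(X\in\psi(-A))\le\P(X\in[0,|A|]).\qedhere
\]
\end{proof}

We now drop the standing assumptions on $f$ and turn to the converse.

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Sufficiency is Theorem \ref{thm:contraction}(1). Assume that \eqref{eq:contraction} holds for every symmetrizer. Then $X$ has no constant symmetrizer, so it is not uniform.

Write $\Delta_tg(x)=g(x+t)+g(x-t)-2g(x)$. Call a finite linear combination $\Lambda$ of the operators $\Delta_t$ \textit{admissible} if $\Lambda f\ge-Cf$ on $\R$ for some constant $C$. In that case, for small $\varepsilon>0$, the function $f+\varepsilon\Lambda f$ is the density of a random variable $U_\varepsilon$, which we take independent of $X$. Since $\check f*f$ is even and $\Lambda$ preserves evenness, $-U_\varepsilon$ is a symmetrizer.

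Let $\psi_\varepsilon$ be the map given by \eqref{eq:contraction}. It is non-decreasing and $X$ has no atoms, so $F\circ\psi_\varepsilon=F+\varepsilon\Lambda F$. For $x$ in the interior of $J$, this gives
$$
\psi_\varepsilon(x)-x=\varepsilon\,\frac{\Lambda F(x)}{f(x)}+o(\varepsilon).
$$
The left side is non-increasing in $x$. Hence, for every admissible $\Lambda$,
\begin{equation}\label{eq:test}
(\Lambda F)/f\ \text{ is non-increasing on the interior of }J.
\end{equation}
The operator $t^{-2}\Delta_t$ is admissible. Letting $t\to0$ in \eqref{eq:test}, we find that $f'/f$ is non-increasing, so $f$ is log-concave. Suppose now that $f$ is not monotone on $J$.

\textbf{Case 1: $J=\R$.} Take $\Lambda=\Delta_2-5\Delta_1$. The ratio $r(x)=f(x+1)/f(x)$ is non-increasing, and
$$
f(x+2)-5f(x+1)=(r(x+1)-5)\,r(x)f(x).
$$
The set $\{x:r(x+1)<5\}$ is either all of $\R$ or bounded below. In both cases $r$ is bounded on it, so $f(x+2)-5f(x+1)\ge-Cf(x)$. The same argument applies to $f(x-2)-5f(x-1)$. Hence $\Lambda$ is admissible. Since $\int x\,\Delta_tf=0$ and $\int x^2\Delta_tf=2t^2$, we get $\Var(U_\varepsilon)=\Var(X)-2\varepsilon$. This contradicts \eqref{eq:contraction}, as a $1$-Lipschitz map cannot increase variance.

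\textbf{Case 2: $J\ne\R$.} We may assume that $0$ is the left endpoint of $J$. There are $\kappa>0$ and interior points $a<a'$ of $J$ such that $f'/f\ge\kappa$ on $[0,a]$ and $f'/f\le-\kappa$ on $J\cap[a',\infty)$. Let $c>0$ be so small that $a-2c$ and $a'+2c$ lie in $J$, and take
$$
\Lambda=\Delta_{2c}-e^{\kappa c}\Delta_c.
$$
For $x\le a-2c$ we have $f(x+2c)\ge e^{\kappa c}f(x+c)$. For $x>a-2c$ we have $f(x+c)\le e^{cf'(0)/f(0)}f(x)$. Similarly, $f(x-2c)\ge e^{\kappa c}f(x-c)$ for $x\ge a'+2c$. For $x<a'+2c$ we have $f(x-c)\le Cf(x)$, since $f$ is positive and continuous on $[0,a'+2c]$. Hence $\Lambda$ is admissible.

For $0\le x<c$,
$$
\Lambda F(x)=F(x+2c)-e^{\kappa c}F(x+c)+2(e^{\kappa c}-1)F(x).
$$
As $c\to0$, it follows that
$$
\Lambda F(0)=f(0)c+o(c),\qquad(\Lambda F)'(0+)=(f'(0)+\kappa f(0))c+o(c).
$$
The right derivative of $(\Lambda F)/f$ at $0$ is therefore $\kappa c+o(c)$. It is positive for small $c$, contradicting \eqref{eq:test}.
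\end{proof}

\begin{rmk}\label{rmk:sharp}
Neither shape hypothesis can be dropped from Theorem \ref{thm:main}(1).

The sum of a Bernoulli$(1/3)$ variable $B$ and an independent uniform variable on $[0,1]$ has a non-uniform monotone density. It is symmetrized by an independent copy of $-B-\frac12$.

The gamma density $f(x)=xe^{-x}\one_{\{x>0\}}$ is log-concave, and its second distributional derivative is $f''=\delta_0+(x-2)e^{-x}\one_{\{x>0\}}$. Since $6/e>2$,
$$
\tfrac1{12}f''+\tfrac12f(\cdot+1)+\tfrac12f(\cdot-1)
$$
is a probability measure. Its convolution with $\check f$ is even, so it is the law of $-Y$ for a symmetrizer $Y$.

In both examples the symmetrizer has an atom and finite variance. Adding an independent uniform variable on $[-\varepsilon,\varepsilon]$ gives absolutely continuous symmetrizers whose entropy $h_1$ tends to $-\infty$ as $\varepsilon\to0$.
\end{rmk}

The entropy bounds extend to products when symmetry is required in each coordinate. For higher-dimensional results in the Bernoulli case, see \cite[Section 4.2]{MP26}.

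\begin{coro}
Let $X=(X_1,\dots,X_n)$ have independent coordinates with non-uniform monotone log-concave densities. Let $Y$ be a random vector independent of $X$, and suppose that the law of $X+Y$ is invariant under the change of sign of each coordinate. Then $Y$ has a density and $h_\alpha(Y)\ge h_\alpha(X)$ for $0<\alpha<\infty$, with equality if and only if $Y\eqd-X$.
\end{coro}

\begin{proof}
We use induction on $n$. Write $Y=(Y',Y_n)$; the vector $Y'$ satisfies the hypothesis in dimension $n-1$. The characteristic function of $X+Y$ is even in its last variable. Cancelling the characteristic functions of $X_1,\dots,X_{n-1}$, which have no zeros, we get $(Y',X_n+Y_n)\eqd(Y',-X_n-Y_n)$. Thus the conditional law of $Y_n$ given $Y'$ is almost surely that of a symmetrizer of $X_n$. By Proposition \ref{prop:inv}, it has a uniformly bounded density. Now apply Theorem \ref{thm:ent} to the inner integral in
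$$
\int f_Y^\alpha=\int f_{Y'}(y')^\alpha\int f_{Y_n|Y'}(y_n|y')^\alpha\,dy_n\,dy',
$$
or use the chain rule when $\alpha=1$, and then apply the induction hypothesis. Equality forces $Y'\eqd-(X_1,\dots,X_{n-1})$, and forces the conditional law of $Y_n$ to be that of $-X_n$ almost surely.
\end{proof}

\section{Discrete symmetrization}

\begin{defn}[Discrete R\'enyi and Tsallis entropies]
Let $V$ take countably many real values, with probabilities $p_i$. For positive $\alpha\ne1$, put
$$
H_\alpha(V)=\frac{\log\sum_ip_i^\alpha}{1-\alpha},\qquad T_\alpha(V)=\frac{\sum_ip_i^\alpha-1}{1-\alpha}.
$$
For $\alpha=1$, put $H_1(V)=T_1(V)=-\sum_ip_i\log p_i$.
\end{defn}

In this section, $X$ has a non-uniform probability mass function $f$ that is positive, non-increasing and log-concave on $\{k\in\Z:0\le k<N\}$, where $2\le N\le\infty$, and zero elsewhere. Thus the ratios $r_k=f(k)/f(k-1)$, defined for integers $1\le k\le N$, are non-increasing and at most $1$. Put
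$$
m=\min\{k\ge1:f(k)<f(0)\},\qquad\nu(j)=\frac{f(j-1)-f(j)}{f(0)}\quad(j\ge1).
$$
Non-uniformity means that $m<N$. The probability mass function $\nu$ is positive exactly at the integers $m\le j\le N$. In particular, it is positive at $m$ and $m+1$.

Symmetrizers may take arbitrary real values, so we work with functions on $\R$. For such a function $S$, we write $f*S(x)=\sum_kf(k)S(x-k)$. We also set
$$
d(x)=\P(x-1<U\le x).
$$
The Tauberian theorem is replaced by Wiener's lemma \cite[Chapter 11]{Rud91}: a sequence in $\ell^1(\Z)$ whose Fourier series has no zero has a convolution inverse in $\ell^1(\Z)$.

\begin{prop}[Inversion formula]\label{prop:inv-d}
Let $Y$ be a real-valued independent symmetrizer of $X$. There is a right-continuous function $S:\R\to[0,1]$ such that $S(x)+S(-x)=1$ for almost all $x$, and such that, everywhere on $\R$,
\begin{equation}\label{eq:inv-d}
F_U=f*S,\qquad d=f(0)\,(S-\nu*S).
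\end{equation}
If $U\ge0$ almost surely, then $U\eqd X$.
\end{prop}

\begin{proof}
Let $R=\sum_{n\ge0}\nu^{*n}$. The number $R(j)$ is the probability that a strictly increasing random walk visits $j$, so $R(j)\le1$. As before, $f*R=f(0)\one_{\Z_{\ge0}}$. Define $S=f(0)^{-1}R*d$. Since $\sum_{j\ge0}d(x-j)=F_U(x)$, the function $S$ is non-negative and bounded, and it satisfies \eqref{eq:inv-d}. It is right-continuous by dominated convergence.

With $K=\check f*f$, the symmetry of $Z$ gives
$$
K*(S+\check S-1)(x)=\P(Z\le x)+\P(Z\le-x)-1=\P(Z=x).
$$
The right side vanishes outside a countable set. For $|z|=1$, we have
$$
(1-z)\sum_kf(k)z^k=f(0)\Big(1-\sum_j\nu(j)z^j\Big).
$$
This expression vanishes only if $z^m=z^{m+1}=1$, that is, only at $z=1$, where $\sum_kf(k)z^k=1$. So the Fourier series of $K$ has no zero. By Wiener's lemma, $S+\check S=1$ outside a countable set. Right-continuity then gives $S\le1$ everywhere.

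If $U\ge0$, then $f(0)S\le F_U=0$ on $(-\infty,0)$. Hence $S=\one_{[0,\infty)}$ and $F_U=F$.
\end{proof}

For $t\ge0$, put
$$
g(t)=f(\lfloor t\rfloor),\qquad G(t)=\int_0^tg(s)\,ds.
$$
The following lemma is the discrete form of the contraction property.

\begin{lem}\label{lem:step}
If $x\in\R$, $0\le t<N$ and $F_U(x-1)\le G(t)$, then $F_U(x)\le G(t+1)$.
\end{lem}

\begin{proof}
Choose an integer $1\le k\le N$ with $k-1\le t\le k$. By log-concavity, the number $f(a)-r_kf(a-1)$ is non-negative for $0\le a\le k$ and non-positive for $a\ge k$. Since $0\le S\le1$,
\begin{align}\label{eq:np}
F_U(x)-r_kF_U(x-1)&=\sum_{a\ge0}\big(f(a)-r_kf(a-1)\big)S(x-a)\notag\\
&\le\sum_{a=0}^{k-1}\big(f(a)-r_kf(a-1)\big)=G(t+1)-r_kG(t).
\end{align}
The last equality holds at $t=k-1$, and its right side is constant on $[k-1,k]$ because $f(k)=r_kf(k-1)$. The lemma follows.
\end{proof}

To each atom $x$ of $U$ we attach the open interval
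$$
J_x=\{t\in(0,N):F_U(x-)<G(t)<F_U(x)\}.
$$
These intervals are pairwise disjoint, and
\begin{equation}\label{eq:J}
\P(U=x)=\int_{J_x}g(t)\,dt,\qquad|J_x|\le1.
\end{equation}
The bound on the length is Lemma \ref{lem:step}, applied with $t$ the left endpoint of $J_x$.

The next two theorems give Theorem \ref{thm:main}(2).

\begin{thm}\label{thm:ent-d}
Let $Y$ be an independent symmetrizer of $X$ taking countably many real values. For every $0<\alpha<\infty$,
$$
H_\alpha(Y)\ge H_\alpha(X),\qquad T_\alpha(Y)\ge T_\alpha(X).
$$
In either inequality, equality holds if and only if $Y\eqd-X$.
\end{thm}

\begin{proof}
Let $\varphi(t)$ be $-t^\alpha$, $t\log t$ or $t^\alpha$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. This function is strictly convex, has constant sign on $[0,1]$, and vanishes at $0$. Apply Jensen's inequality to $g\one_{J_x}$ on a unit interval containing $J_x$. By \eqref{eq:J},
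\begin{equation}\label{eq:jensen}
\varphi(\P(U=x))\le\int_{J_x}\varphi(g(t))\,dt,
\end{equation}
with strict inequality if $|J_x|<1$. The atoms of $U$ have total mass $1$, so the intervals $J_x$ cover $(0,N)$ up to a null set. Summing \eqref{eq:jensen}, we get
$$
\sum_x\varphi(\P(U=x))\le\sum_k\varphi(f(k)),
$$
which is equivalent to each of the asserted inequalities. The right side is finite, because $f$ decays at least geometrically.

\textbf{Equality case.} If equality holds, every $J_x$ has length $1$. These intervals are then exactly $(k,k+1)$ for integers $0\le k<N$. Hence $U$ has atoms $x_0<x_1<\cdots$ with $\P(U=x_k)=f(k)$. Consecutive atoms are at distance at least $1$. Indeed, if $x_{k+1}-1<x_k$, then $F_U(x_{k+1}-1)\le G(k)$, and Lemma \ref{lem:step} contradicts $F_U(x_{k+1})=G(k+2)$.

We claim that, for some $c\in\R$,
\begin{equation}\label{eq:window-d}
U\ge c\ \text{ almost surely},\qquad S=1\ \text{ on }[c,c+m).
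\end{equation}

\textbf{Case 1: $m=1$.} Take $c=x_0$. On $[x_0,x_0+1)$ we have $S\ge d/f(0)=1$.

\textbf{Case 2: $m\ge2$.} Fix $x\in[x_m,x_m+1)$. For integers $a\ge0$, write
$$
s_a=S(x-a),\qquad v_a=\sum_{j\ge m}\nu(j)s_{a+j}=s_a-\frac{d(x-a)}{f(0)}.
$$
Since $F_U(x-1)=G(m)$ and $F_U(x)=G(m+1)$, equality holds in \eqref{eq:np} with $k=t=m$. As $0<r_m<1$, the coefficients in \eqref{eq:np} are positive for $a<m$, and the coefficient at $a=N$ is negative if $N<\infty$. Hence
$$
s_0=\dots=s_{m-1}=1,\qquad s_N=0\ \text{ if }N<\infty.
$$
Also $s_a=0$ for all large $a$, because $f(0)S\le F_U$ and $U\ge x_0$. Whether $N$ is finite or not, there is thus an index $j$ with $\nu(j)>0$ and $s_{1+j}=0$. So $v_1<1$.

For $1\le a\le m-1$, the interval $(x-a-1,x-a]$ lies to the left of $x_m$. It contains at most one atom, and such an atom has mass $f(0)$. Therefore $v_a\in\{0,1\}$ for these $a$. Moreover, $v_a=0$ implies $s_{a+m}=s_{a+m+1}=0$, and hence $v_{a+1}<1$. By induction, $v_1=\dots=v_{m-1}=0$, and so
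$$
s_{m+1}=\dots=s_{2m}=0.
$$
The inequality $s_a\ge\nu(m)s_{a+m}$ now gives $s_a=0$ for all $a>m$. Consequently,
$$
mf(0)=F_U(x-1)=f(0)(s_1+\dots+s_m),
$$
and $s_m=1$. As $x\in[x_m,x_m+1)$ was arbitrary, $S$ equals $0$ on $(-\infty,x_m-m)$ and $1$ on $[x_m-m,x_m+1)$. This proves \eqref{eq:window-d} with $c=x_m-m$.

In both cases, \eqref{eq:window-d} and the identity $S+\check S=1$ show that $S=0$ almost everywhere on $(-c-m,-c)$. Since $S(y)\ge\nu(m)S(y-m)$, the same is true on $(-\infty,-c)$. Hence $U\ge-c$, and so $U\ge|c|\ge0$. Proposition \ref{prop:inv-d} gives $U\eqd X$.
\end{proof}

\begin{thm}
Every real-valued independent symmetrizer $Y$ of $X$ satisfies $\Var(Y)\ge\Var(X)$, with equality if and only if $Y\eqd-X$.
\end{thm}

\begin{proof}
The proof of Theorem \ref{thm:var} uses only that $X$ is non-negative with finite variance, that $F_U(x)=\E\,S(x-X)$, and that $0\le S\le1$ with $S+\check S=1$ almost everywhere. By Proposition \ref{prop:inv-d}, it applies here, and gives \eqref{eq:var} together with the equality case.
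\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:contraction}(2)]
Let $A\subset\R$ be finite, and let $B$ be the union of the intervals $J_x$ over the atoms $x$ of $U$ that lie in $-A$. By \eqref{eq:J}, which holds for every real-valued symmetrizer, the Lebesgue measure of $B$ is at most the cardinality $|A|$. Since $g$ is non-increasing,
\[
\P(Y\in A)=\int_Bg(t)\,dt\le G(|A|)=\P\big(X\in\{0,\dots,|A|-1\}\big).\qedhere
\]
\end{proof}

\end{document}
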